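\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2cm, includefoot]{geometry}

\newcommand{\I}{\iota}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hx}{\hat{x}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}
\numberwithin{thm}{section}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{Exact thresholds for stable signal recovery from\\ random samples of high-order spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
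For $q\geq3$, the $q$-th order spectrum of a generic signal $x\in\C^N$ determines the signal up to symmetries, but it has $N^{q-1}$ entries. Bendory, Edidin and Kreymer conjectured that $O(N)$ entries chosen at random are enough. We find the exact thresholds for this problem, and show that worst-case stability requires no more samples than uniqueness. With $cN$ random entries, the fraction of recoverable Fourier coefficients jumps at an explicit constant $c_q<1$; for the bispectrum it jumps from $0$ to $88\%$ at $c_3\approx0.918$. For every $c>c_q$, recovery is uniform over signals with non-vanishing Fourier transform, tolerates a constant fraction of adversarial outliers, and amplifies noise by a factor independent of $N$. The entire signal requires $(N\log N)/q$ entries, so the conjecture fails as stated. The signal is determined, with a dimension-free Lipschitz bound, at the very sample that covers the last frequency. The main tool is an entropy argument that counts approximate solutions of sparse linear equations on a torus.
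\end{abstract}

\section{Introduction}
Fix $q\geq3$, and write $\hx$ for the discrete Fourier transform (DFT) of $x\in\C^N$. The \emph{$q$-th order spectrum} of $x$ is the collection of products
\begin{equation}\label{eq:spectrum}
M_q(x)[\omega]=\hx[k_1]\cdots\hx[k_q],\qquad \omega\in\Omega:=\{(k_1,\ldots,k_q)\in\Z_N^q:\ k_1+\cdots+k_q=0\}.
\end{equation}
The cases $q=3$ and $q=4$ are the \emph{bispectrum} and the \emph{trispectrum}. The products~\eqref{eq:spectrum} do not change when $\hx$ is multiplied entrywise by an element of the group
\[
G=\{k\mapsto\zeta e^{2\pi\I sk/N}:\ \zeta^q=1,\ s\in\Z_N\},
\]
which is generated by circular shifts of $x$ and by $q$-th roots of unity. We call $x$ \emph{non-vanishing} if $\hx$ has no zero entry. Such a signal is determined by $M_q(x)$ up to $G$; see~\cite{SG,BBMZS} for the bispectrum.

The set $\Omega$ has $N^{q-1}$ elements, and one would like to keep only a few of them. Bendory, Edidin and Kreymer~\cite{BEK} proved that $N+1$ generic linear combinations of the entries determine a generic signal. Each such combination involves the whole spectrum, and their theorem concerns exact data. They also experimented with the far cheaper measurements
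\begin{equation}\label{eq:model}
y_i=M_q(x)[\omega_i],\qquad i=1,\ldots,K,
\end{equation}
with random indices $\omega_i$, and conjectured that $K=O(N)$ suffices with high probability~\cite[Conjecture~5.1]{BEK}. In this paper, $\omega_1,\omega_2,\ldots$ are independent and uniform in $\Omega$.

There is an elementary obstacle to the conjecture: when $K=cN$, about $e^{-qc}N$ frequencies occur in no sample. This leaves three questions. How many samples determine the whole signal? What do $cN$ samples determine? And, since high-order spectra are estimated from noisy data, how many more samples are needed for stable recovery? We answer all three.

\begin{thm}[Informal]\label{thm:informal}
There are an explicit constant $c_q$ and an explicit function $\alpha(c)$, tending to $1$ as $c\to\infty$, for which the following hold with high probability, simultaneously for all non-vanishing signals.
\begin{enumerate}
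\item If $c<c_q$, then $cN$ samples determine only $o(N)$ Fourier coefficients.
\item If $c>c_q$, then $cN$ samples determine $(\alpha(c)+o(1))N$ Fourier coefficients, up to one global symmetry. All but an arbitrarily small fraction of these are stable under adversarial noise and outliers, with constants independent of $N$.
\item The whole signal is determined as soon as every frequency has occurred in a sample, which happens at $K\sim(N\log N)/q$. At that moment the inverse map is already Lipschitz in relative error, with a constant independent of $N$.
\end{enumerate}
\end{thm}

The precise statements are Theorems~\ref{thm:linear} and~\ref{thm:hitting}. For the two spectra used in practice, they give the following numbers.

\begin{cor}
As $N\to\infty$, a sample of $0.917N$ bispectrum entries determines a vanishing fraction of the Fourier coefficients, whereas $0.918N$ entries stably determine $88\%$ of them. For the trispectrum, the corresponding figures are $0.976N$, $0.977N$ and $97\%$.
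\end{cor}

Section~\ref{sec:motivation} describes the context and earlier work, and Section~\ref{sec:theory} contains the proofs. Section~\ref{sec:computation} shows that for $q\geq4$, an efficient decoder that tolerates outliers would refute a standard hardness assumption. Section~\ref{sec:future} lists open problems.

\section{Motivation}\label{sec:motivation}

\subsection{Compressed invariants for alignment and molecular imaging}
In multi-reference alignment, one observes noisy, randomly shifted copies of a signal. At high noise levels, averaging the bispectra of the observations attains the optimal dependence on the noise~\cite{BBMZS,PWBRS}. The same principle underlies Kam's method in cryo-electron microscopy~\cite{Kam}, where the size of the moments has led to randomized compression~\cite{HKMSW}. In both settings the invariants are known only approximately, so a compression scheme is useful only if it can be inverted stably.

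Dou, Fan and Zhou~\cite{DFZ} proved dimension-explicit stability bounds for inverting the \emph{full} bispectrum. For compressed data, algebraic geometry gives uniqueness from generic measurements~\cite{BEK,BGMV}, and from generic members of an irreducible family of measurements~\cite{GGU}. These results do not apply to a finite family such as~\eqref{eq:model}. One can also select $O(N)$ entries by hand and solve for the coefficients one at a time~\cite{BEK,MMSHM}. Section~\ref{sec:example} shows that the standard selection amplifies noise by a factor of order at least $N$.

\subsection{Random linear equations and homomorphism testing}
Taking logarithms turns~\eqref{eq:model} into a sparse linear system, over $\R$ for the magnitudes and over the circle for the phases. The constant $c_q$ is the satisfiability threshold of random $q$-XORSAT~\cite{DM,PS}. Ayre, Coja-Oghlan, Gao and M\"uller~\cite{ACGM} showed that it governs equations with uniformly random supports over any fixed finite abelian group. Their method, extended in~\cite{CEGHR}, combines the Aizenman--Sims--Starr scheme~\cite{ASS} with pinning~\cite{Mon}. Our first step adapts it to supports constrained to sum to zero.

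Related phenomena are known in random topology. Linial and Peled~\cite{LP} found an analogous jump over $\R$, {\L}uczak and Peled~\cite{LuP} proved a hitting-time theorem for integral homology, and Newman~\cite{New} excluded torsion for random hypergraphs of growing mean degree. Our handling of rarely sampled frequencies follows the treatment of low-degree vertices in~\cite{HKP}.

Stability asks for more than these results on exact solutions: every \emph{approximate} solution must be close to a symmetry. This is a question of homomorphism testing~\cite{BLR}, and we use the Fourier analysis of such tests~\cite{BCHKS}; see~\cite{CG} for a version on random sets. A union bound shows that $CN$ random tests suffice for a large constant $C$, as in~\cite{GS}. Near $c_q$ there are almost no spare equations to pay for a union bound. The main new ingredient of this paper, Proposition~\ref{prop:cover}, removes this cost.

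\section{Theory}\label{sec:theory}
This section states and proves the two main theorems. The standard facts that we use are collected in Appendix~\ref{sec:appendix}. Throughout, $q$ is fixed, logarithms are natural, and ``w.h.p.'' means with probability tending to one as $N\to\infty$.

\subsection{Main theoretical results}
We measure errors by the metric
\[
d(z,z')=\min\{1,|\operatorname{Log}(z'/z)|\}\quad(z,z'\neq0),\qquad d(z,0)=1\quad(z\neq0),
\]
where $\operatorname{Log}$ is the principal logarithm. It is comparable to the truncated relative error $\min\{1,|z'-z|/|z|\}$.

Let $\alpha(c)$ be the largest solution in $[0,1]$ of $\alpha=1-\exp(-qc\alpha^{q-1})$, and put
\[
\psi(\lambda)=\lambda-(1-e^{-\lambda})-\frac{q-1}{q}\lambda(1-e^{-\lambda}),\qquad
\bar c(\lambda)=\frac{\lambda}{q(1-e^{-\lambda})^{q-1}}.
\]
Both $\psi'$ and $\bar c\,'$ have the sign of $e^\lambda-1-(q-1)\lambda$. Hence $\psi$ has a unique positive zero $\lambda_q$, it is negative on $(0,\lambda_q)$, and both functions increase on $[\lambda_q,\infty)$. Define
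\[
c_q=\bar c(\lambda_q),\qquad c_3=0.9179\ldots,\quad c_4=0.9767\ldots.
\]
The number $qc\,\alpha(c)^{q-1}$ is smaller than $\lambda_q$ for $c<c_q$ and larger for $c>c_q$. On $(c_q,\infty)$ the function $\alpha$ is continuous, and it exceeds $0.86$ because $\psi(2)<0$. Its limit at $c_q$ is $0.883\ldots$ for $q=3$ and $0.972\ldots$ for $q=4$.

\begin{thm}\label{thm:linear}
Let $K=\lfloor cN\rfloor$, where $c>0$ is fixed.
\begin{enumerate}
\item[(i)] Put $\alpha_*=0$ if $c<c_q$, and $\alpha_*=\alpha(c)$ if $c>c_q$. W.h.p.\ there is $\ell\in\R^N$ with at most $(\alpha_*+o(1))N$ zero entries such that, for all $x\in\C^N$ and $z\in\C$, the signal with DFT $\hx[k]e^{z\ell[k]}$ has the same $K$ samples as $x$.
\item[(ii)] Let $c>c_q$ and $\varepsilon>0$. There are $\delta,C>0$, depending only on $q,c,\varepsilon$, such that w.h.p.\ some set $F\subset\Z_N$ with $|F|\geq(\alpha(c)-\varepsilon)N$ has the following properties, for all non-vanishing $x$, all $x'\in\C^N$ and all $\eta\geq0$.
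\begin{enumerate}
\item[(a)] If $x$ and $x'$ have the same $K$ samples, then $\hx'=g\hx$ on $F$ for some $g\in G$.
\item[(b)] If $d(M_q(x)[\omega_i],M_q(x')[\omega_i])\leq\eta$ for all but $\delta N$ indices $i\leq K$, then for some $g\in G$,
\[
d(g[k]\hx[k],\hx'[k])\leq C\eta\quad\text{for all but $\varepsilon N$ frequencies }k\in F.
\]
\end{enumerate}
\end{enumerate}
\end{thm}

For instance, suppose that the data have relative error $\eta$, and that $\delta N/2$ of them are then replaced by arbitrary values. By (b), any signal that fits the data as well as $x$ does has error at most $2C\eta$ on at least $(\alpha(c)-2\varepsilon)N$ frequencies, up to a symmetry.

Let $\tau$ be the first $K$ for which every frequency is an entry of one of $\omega_1,\ldots,\omega_K$. Let $\deg(k)\geq1$ be the number of occurrences of $k$ in $\omega_1,\ldots,\omega_\tau$.

\begin{thm}\label{thm:hitting}
For every $a\in\R$, we have $\PP\{\tau\leq\frac Nq(\log N+a)\}\to\exp(-e^{-a})$. If $K<\tau$, no signal is determined up to $G$ by its first $K$ samples. W.h.p., all non-vanishing $x$ and all $x'\in\C^N$ satisfy
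\begin{equation}\label{eq:lipschitz}
\min_{g\in G}\sum_{k\in\Z_N}\deg(k)\,d(g[k]\hx[k],\hx'[k])^2\leq C_q\sum_{i=1}^{\tau}d(M_q(x)[\omega_i],M_q(x')[\omega_i])^2,
\end{equation}
where $C_q$ depends only on $q$. In particular, the first $\tau$ samples determine every non-vanishing signal up to $G$.
\end{thm}

\begin{remark}
The sum on the right of~\eqref{eq:lipschitz} is at most $q$ times the left side, so the two sides are equivalent. If the Fourier magnitudes of both signals lie in a fixed compact subset of $(0,\infty)$, then $d(z,z')$ may be replaced by $|z-z'|$, with a constant that also depends on that set. Sampling without replacement, as in~\cite{BEK}, has the same thresholds, because $O(N\log N)$ samples contain $O(\log^2N)$ repetitions on average.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:linear}}
Replacing the zeros of $\hx'$ by sufficiently small numbers changes none of the errors, so we assume that $x'$ is non-vanishing. For a function $\theta$ with values in an abelian group, put
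\[
\partial\theta(\omega)=\theta(k_1)+\cdots+\theta(k_q),\qquad\omega=(k_1,\ldots,k_q).
\]
The samples of $x$ and $x'$ at $\omega$ agree precisely when the log-magnitude and the phase of $\hx'/\hx$ both solve $\partial\theta(\omega)=0$. We also refer to the indices $\omega_i$ as samples. Any $q-1$ entries of a uniform $\omega\in\Omega$ are independent and uniform. Given the value of one entry, $\omega$ has a repeated entry with probability $O(1/N)$.

We first count exact solutions over a field. We then count approximate solutions over the circle, show that they are close to $G$, and deduce the linear error bound by scaling.

\subsubsection{Exact solutions over a field}
Fix a field, $c>0$, $s\in(0,1]$ and $\beta\in[0,1]$. Independently, each frequency is \emph{kept} with probability $s$ and \emph{pinned} with probability $\beta$. Draw a Poisson number of uniform samples, with mean $cs^{1-q}N$, and retain those whose entries are all kept.

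A \emph{solution} is a field-valued function on the kept frequencies that vanishes on the pinned ones and satisfies $\partial\theta(\omega)=0$ for every retained $\omega$. A kept frequency is \emph{frozen} if all solutions vanish there. The matrix $\Phi$ of this system has a row for each retained sample and a column for each kept, unpinned frequency. Let $D$ be its number of rows minus its rank.

Consider the random rooted hypertree in which each vertex has a Poisson$(qc)$ number of child edges, each with $q-1$ new vertices, and each vertex is pinned with probability $\beta$. Call every vertex \emph{$0$-anchored}. Call it \emph{$(t+1)$-anchored} if it is pinned, or if it has a child edge whose $q-1$ children are all $t$-anchored. The root is $t$-anchored with probability $\alpha_t(\beta)$, where
\[
\alpha_0(\beta)=1,\qquad\alpha_{t+1}(\beta)=1-(1-\beta)\exp(-qc\,\alpha_t(\beta)^{q-1}).
\]
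Each $\alpha_t$ is continuous, and $\alpha_t(0)\downarrow\alpha(c)$. The \emph{depth-$t$ neighborhood} of $k$ consists of the retained samples that contain a frequency at distance less than $t$ from $k$, in the hypergraph of retained samples. Let $F_t$ be the set of kept frequencies whose depth-$t$ neighborhood is either not a hypertree, or a hypertree with $t$-anchored root.

\begin{lem}\label{lem:local}
Every frozen frequency belongs to $F_t$. For fixed $r$ and $t$, the depth-$t$ neighborhoods of $r$ distinct frequencies, conditioned to be kept, converge in total variation to $r$ disjoint independent copies of the hypertree truncated at depth $t$. The convergence is uniform in the frequencies.
\end{lem}
\begin{proof}
Let $k\notin F_t$ be kept, and put $\theta(k)=1$. In each child edge of $k$, choose a child that is not $(t-1)$-anchored and give it the value $-1$. Continue downward with alternating signs. The process meets no pinned vertex and stops before depth $t$. Extended by zero, $\theta$ is a solution, so $k$ is not frozen.

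For the second claim, explore the neighborhoods breadth first. The unexplored samples containing the current frequency form a Poisson process of total intensity $qcs^{1-q}+o(1)$. While a bounded number of frequencies have been seen, the other entries of such a sample are distinct and new with probability $1-O(1/N)$. They are then all kept with probability $s^{q-1}$. The total number of frequencies seen is bounded in probability, which proves the claim.
\end{proof}

\begin{lem}\label{lem:rank}
For $s=1$, every $\beta\in[0,1)$ and every $t\geq0$,
\[
\limsup_{N\to\infty}\frac{\E D}{N}\leq\Psi_t(\beta):=\max\Big\{(1-\beta)\psi(\lambda)+\frac{\beta\lambda}{q}:\ 0\leq\lambda\leq qc\,\alpha_t(\beta)^{q-1}\Big\}.
\]
\end{lem}
\begin{proof}
We differentiate $\varphi(s,\beta)=\E D/N$ in $s\in(0,1)$. Call a row \emph{redundant} if it lies in the span of the other rows. Deleting a row lowers $D$ by one if the row is redundant, and otherwise leaves $D$ unchanged.

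Choose $k$ uniformly, and condition on $k$ not being kept. Now declare $k$ kept, which adds some new rows to $\Phi$. Let $\Delta$ be the increase in $D$, and let $\Gamma$ be the number of new rows that are redundant in the enlarged matrix. By (A5), the change in the keeping probability contributes $\E\Delta$ to $\partial_s\varphi$. The change in the Poisson mean contributes $-(q-1)/(sN)$ times the expected number of redundant rows. A sample contains at most $q$ frequencies, so this number is at least $sN\,\E\Gamma/q$. Therefore
\begin{equation}\label{eq:derivative}
\partial_s\varphi\leq\E\Big[\Delta-\frac{q-1}{q}\Gamma\Big].
\end{equation}
Up to an event of probability $o(1)$, the new rows can be generated as follows. Draw a Poisson$(qcs^{1-q})$ number of uniform samples with first entry $k$, and retain those whose other entries are kept.

\emph{Independence of the unfrozen entries.} Fix the number of samples drawn, and list their other entries as $a_1,\ldots,a_r$. For the moment we drop the conditioning on $k$ not being kept; restoring it multiplies probabilities by at most $1/(1-s)$. The $a_i$ are then uniform, pairwise independent, and independent of the system. Call $i$ \emph{bad} if $a_i$ is kept and unfrozen, but becomes frozen when all $a_j$ with $j\neq i$ are pinned.

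Fix $\xi,\gamma>0$. Given the system, consider a frequency $a$ with $\PP\{i\text{ bad}\mid a_i=a\}\geq\xi$. By (A7), there are $\xi N/r^2$ disjoint sets of at most $r$ frequencies, each of which freezes $a$ when pinned. Raising $\beta$ to $\beta+\gamma$ pins one of these sets with probability $1-o(1)$. Thus, if $z(\beta)N$ is the expected number of frozen frequencies,
\[
\PP\{i\text{ bad}\}\leq\xi+z(\beta+\gamma)-z(\beta)+o(1).
\]
The integral of $\PP\{i\text{ bad}\}$ over $\beta\in[0,1]$ is therefore at most $\xi+2\gamma+o(1)$. Since $\xi,\gamma$ are arbitrary and $r$ is bounded in probability, the probability that some index is bad tends to zero in $L^1(d\beta)$. If no index is bad, evaluations at the kept, unfrozen $a_i$ are linearly independent functionals on the space of solutions.

\emph{The increment.} Let $J$ count the new samples whose other entries are all frozen, and suppose that no index is bad. Modulo the old rows, these $J$ rows all equal evaluation at $k$. The other new rows are independent modulo the old rows and evaluation at $k$. Hence $\Delta=(J-1)_+$ and $\Gamma\geq J1_{\{J\geq2\}}$ if $k$ is unpinned, while $\Delta=J$ and $\Gamma\geq J$ if $k$ is pinned.

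Given $k$ and the old system, $J$ is Poisson with some mean $\Lambda$. Since frozen frequencies lie in $F_t$,
\[
\Lambda\leq qcs^{1-q}\,\PP\{a_1,\ldots,a_{q-1}\in F_t\mid k,\text{ old system}\}.
\]
Lemma~\ref{lem:local}, applied to $q-1$ and to $2(q-1)$ frequencies, gives the first two moments of the right side. They show that it converges in probability to $qc\,\alpha_t(\beta)^{q-1}$. For a Poisson$(\lambda)$ variable $J$,
\[
\E\Big[(J-1)_+-\frac{q-1}{q}J1_{\{J\geq2\}}\Big]=\psi(\lambda),\qquad\E\Big[J-\frac{q-1}{q}J\Big]=\frac\lambda q.
\]
The variables $\Delta,\Gamma,J$ are bounded by the number of new samples, whose second moment is bounded for $s\geq s_0>0$. Thus~\eqref{eq:derivative} gives $\partial_s\varphi\leq\Psi_t(\beta)$ up to a bounded error, which tends to zero in $L^1(d\beta)$ for each $s<1$.

Integrate over $s\in[s_0,1]$, using $\varphi(s_0,\beta)\leq cs_0+o(1)$, and average the pinning probability over $[\beta,\beta+\gamma]$. Pinning deletes columns, so $\varphi(1,\cdot)$ is non-decreasing. As $\Psi_t$ is continuous, letting $N\to\infty$ and then $s_0,\gamma\to0$ proves the lemma.
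\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(i)]
Work over $\R$ with $s=1$, and let $Z$ be the set of frozen frequencies when nothing is pinned. A generic solution $\ell$ vanishes exactly on $Z$, so it suffices to bound $|Z|$. Adding samples only enlarges $Z$. We may therefore use the Poisson model with a slightly larger value of $c$.

For $c>c_q$ we use $Z\subset F_t$. By Lemma~\ref{lem:local} with $r=1,2$, we have $|F_t|/N\to\alpha_t(0)$ in probability. Let $t\to\infty$ and use the continuity of $\alpha$.

For $c<c_q$, choose $t$ and $\lambda'<\lambda_q$ such that $qc\,\alpha_t(\beta)^{q-1}\leq\lambda'$ for all small $\beta$. Since $\psi'(0)=0$ and $\psi''(0)=-(q-2)/q$, there is $\kappa>0$ with $\psi(\lambda)\leq-\kappa\lambda^2$ on $[0,\lambda']$. Hence $\Psi_t(\beta)=O(\beta^2)$. A column indexed by $Z$ takes part in no linear relation among the columns. Pinning $j$ elements of $Z$ therefore lowers the rank by at least $j$. Lemma~\ref{lem:rank} now gives $\beta\,\E|Z|\leq(O(\beta^2)+o(1))N$. Letting $\beta\to0$ yields $\E|Z|=o(N)$.
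\end{proof}

For $F\subset\Z_N$, write $\Omega_F=\Omega\cap F^q$. For a function $f$ on $\Z_N$ and a character $\chi$, write $\tilde f(\chi)=N^{-1}\sum_kf(k)\overline{\chi(k)}$.

\begin{prop}\label{prop:F}
Let $c_0>c_q$ and $\alpha=\alpha(c_0)$, and draw a Poisson$(c_0N)$ number of samples. These samples determine a set $F$ for which the following hold w.h.p., where $S_0$ is the list of samples lying in $\Omega_F$.
\begin{enumerate}
\item[(F1)] $|S_0|\leq2c_0N$, $|F|=(\alpha+o(1))N$, and $\max_{\chi\neq1}|\tilde1_F(\chi)|=o(1)$.
\item[(F2)] For every fixed $M$, the equations $\partial\theta(\omega)=0$, $\omega\in S_0$, have $e^{o(N)}$ solutions in $\Z_M^F$. Their rank over $\Q$ is $|F|-o(N)$.
\end{enumerate}
\end{prop}
\begin{proof}
Take $s=1$ and $\beta=0$, and put $f=1_{F_t}-\alpha_t(0)$. The sum $\sum_\chi|\tilde f(\chi)|^4$ is the average of $f(a_1)f(a_2)f(a_3)f(a_4)$ over $a_1+a_2=a_3+a_4$. By Lemma~\ref{lem:local}, its expectation tends to zero.

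By Lemma~\ref{lem:local} and (A5), the neighborhood of a typical sample converges to an edge with $q$ independent hypertrees attached. Call a vertex anchored if it is $t$-anchored for all $t$. An entry of this edge, regarded as the root, is anchored exactly when it is anchored in its own hypertree or all the other entries are anchored in theirs. So all $q$ entries are anchored with probability $\alpha^q+q\alpha^{q-1}(1-\alpha)$.

Let $F=F_t$, with $t\to\infty$ sufficiently slowly. Then (F1) holds. With $\lambda=qc_0\alpha^{q-1}>\lambda_q$, we also have
\[
\frac{\E|S_0|-\E|F|}{N}\to c_0\big(q\alpha^{q-1}-(q-1)\alpha^q\big)-\alpha=\psi(\lambda).
\]
Over any fixed $\F_p$, Lemma~\ref{lem:rank} gives $\E D\leq(\psi(\lambda)+o(1))N$. Every dependency among the rows in $S_0$ is a dependency among all the rows. Hence the dimension $n_p$ of the space of solutions in $\F_p^F$ is at most $|F|-|S_0|+D$, and $\E n_p=o(N)$. By Markov's inequality and a diagonal argument, there is an event of probability $1-o(1)$ on which $n_p=o(N)$ for every fixed $p$. The number of solutions modulo $M=\prod p^{a_p}$ is at most $\prod p^{a_pn_p}$, and the rank over $\Q$ is at least the rank over $\F_2$.
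\end{proof}

From now on we fix $F$ and $S_0$ with these properties. Put $p(k)=\PP\{k_2,\ldots,k_q\in F\mid k_1=k\}$, for a uniform element of $\Omega$. The function $p(-\,\cdot)$ is the normalized $(q-1)$-fold convolution of $1_F$. Thus (F1) and Parseval's identity give
\begin{equation}\label{eq:regular}
\frac1N\sum_k|p(k)-\alpha^{q-1}|^2=o(1),\qquad\frac{|\Omega_F|}{|\Omega|}=\alpha^q+o(1).
\end{equation}

\subsubsection{Approximate solutions over the circle}
Let $\T=\R/\Z$, and let $\|\cdot\|$ be the distance to $0$ in $\T$. Call $\theta\in\T^F$ a \emph{$\delta$-solution} of a list $S$ of samples if $\|\partial\theta(\omega)\|\leq\delta$ for all but $\delta N$ members of $S$. Property (F2) concerns only exact solutions of bounded order. We now show that an arbitrarily small density of additional samples extends it to all approximate solutions.

\begin{prop}\label{prop:cover}
Fix $\gamma,\rho>0$ and an integer $Q_0\geq2$. Let $S_1$ consist of $n=\lceil\gamma N\rceil$ independent uniform elements of $\Omega_F$. There is $\delta>0$, independent of $N$, such that w.h.p.\ the $\delta$-solutions of $S=S_0\cup S_1$ are covered by $e^{\rho N}$ balls of radius $1/Q_0$ in the supremum metric of $\T^F$.
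\end{prop}

The proof uses an auxiliary estimation problem with Gaussian noise. At any resolution matched to the noise, a typical coordinate has bounded posterior entropy. Lowering the noise then confines the coordinate to a coset of a finite subgroup of $\T$, and (F2) removes the remaining ambiguity.

\begin{proof}
Let $X$ be uniform on $\T^F$. An \emph{observation at noise level $\sigma$} of a sample $\omega$, or of a frequency $k$, is
\[
Y_\omega=\partial X(\omega)+\sigma Z_\omega\bmod1,\qquad Y_k=X(k)+\sigma Z_k\bmod1,
\]
with a fresh standard Gaussian for each observation. Entropies are computed for fixed lists of samples. For $v\in\T$, write $[v]_Q=\lfloor Qv\rfloor\in\Z_Q$.

In Steps 1--4, $Q$ is a fixed integer and $\sigma=1/Q$. The letter $C$ denotes constants depending only on $q$. The constants $B_0$ and $B$ depend only on $q$ and $\gamma$. None of them depends on $Q$, which is chosen in Step 4.

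\emph{Step 1: the posterior entropy is $O(N)$.} By (F2), some $r=|F|-o(N)$ samples of $S_0$ have rows that are independent over $\Q$. They define a surjective homomorphism $\T^F\to\T^r$, so their observations are uniform on $\T^r$ and have differential entropy zero. Given $[X]_Q$, any $Y_\omega$ is a known value plus an error of second moment at most $C\sigma^2$. By (A2),
\begin{equation}\label{eq:cell}
h(Y_\omega\mid[X]_Q)\leq-\log Q+C.
\end{equation}
Thus $I([X]_Q;Y_{S_0})\geq r(\log Q-C)$. For large $N$, it follows that
\[
H([X]_Q\mid Y_{S_0})\leq(|F|-r)\log Q+Cr\leq CN.
\]

\emph{Step 2: a typical new sample has bounded entropy.} By~\eqref{eq:cell} and (A2), $I(X;Y_{S_1}\mid[X]_Q,Y_{S_0})\leq Cn$. Together with Step 1, this gives $I(X;Y_{S_1}\mid Y_{S_0})\leq C(N+n)$ for every list $S_1=(\omega^1,\ldots,\omega^n)$. Put
\[
i_j(\omega)=I(X;Y_\omega\mid Y_{S_0},Y_{\omega^1},\ldots,Y_{\omega^j}).
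\]
This is the conditional differential entropy of $Y_\omega$ minus the entropy of the noise. It is therefore non-increasing in $j$, and lies in $[0,\log Q+C]$. By the chain rule, $\sum_{j=1}^ni_{j-1}(\omega^j)\leq C(N+n)$. The Azuma--Hoeffding inequality shows that w.h.p.
\[
n\,\E_{\omega\in\Omega_F}i_n(\omega)\leq\sum_{j=1}^n\E_{\omega\in\Omega_F}i_{j-1}(\omega)\leq C(N+n)+o(N).
\]
We fix such a list $S_1$ for the rest of the proof. By (A2),
\[
H_\omega:=H([\partial X(\omega)]_Q\mid Y_S)\leq i_n(\omega)+H([\partial X(\omega)]_Q\mid Y_\omega)\leq i_n(\omega)+C.
\]
Hence $\E_{\omega\in\Omega_F}H_\omega\leq B_0$.

\emph{Step 3: a typical frequency has bounded entropy.} We construct $R\subset F$ with $|R|=o(N)$ such that
\begin{equation}\label{eq:Hk}
\sum_{k\in F}H_k\leq BN,\qquad H_k:=H([X(k)]_Q\mid Y),\qquad Y:=(Y_S,Y_R).
\end{equation}
Call $k\in F$ typical if $p(k)\geq\alpha^{q-1}/2$. By~\eqref{eq:regular}, only $o(N)$ frequencies are atypical, and we put them in $R$. For typical $k$, let $\bar H_k$ be the mean of $H_\omega$ over the $\omega\in\Omega_F$ with first entry $k$. Step 2 gives $\sum_k\bar H_k\leq2\alpha^{1-q}B_0N$.

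At least half of these $\omega$ satisfy $H_\omega\leq2\bar H_k$. By (A7), we can choose $\alpha^{q-1}N/(4q^2)$ of them whose sets of last $q-1$ entries are disjoint. Add each element of $F$ to $R$ independently with probability $N^{-1/q}$. With probability at least $1-N\exp(-N^{1/q}/C)$, the set $R$ contains one of the chosen sets for every typical $k$. Fix such an outcome with $|R|=o(N)$.

If $\omega=(k,k_2,\ldots,k_q)$ has $k_2,\ldots,k_q\in R$, then
\[
[X(k)]_Q-[\partial X(\omega)]_Q+[Y_{k_2}]_Q+\cdots+[Y_{k_q}]_Q
\]
is the reduction modulo $Q$ of an integer variable with second moment at most $C$. So $H_k\leq2\bar H_k+C$ for typical $k$. Likewise $H_k\leq C$ for $k\in R$. This proves~\eqref{eq:Hk}.

\emph{Step 4: a bounded multiple of $X(k)$ is predictable.} Let $\kappa>0$ be small, to be fixed in terms of $q,\rho,Q_0$. Choose $L_1$ with $\sum_{L=1}^{L_1}1/L\geq B/\kappa$. Put $j_1=\lceil4e^{L_1}\rceil$ and $Q=4j_1$. This choice is legitimate because $B$ does not depend on $Q$. Since $\sum_{L\geq1}|\{k:H_k>L\}|\leq BN$, some integer $1\leq L\leq L_1$ satisfies
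\begin{equation}\label{eq:bad}
L|U|\leq\kappa N,\qquad U:=\{k\in F:H_k>L\}.
\end{equation}
Put $j=\lceil4e^L\rceil$. Let $X'$ be a conditionally independent copy of $X$ given $Y$, and define
\[
a_m(k,\sigma)=\E\big|\E[e^{2\pi\I mX(k)}\mid Y]\big|^2=\E\,e^{2\pi\I m(X(k)-X'(k))}.
\]
For $k\notin U$, fact (A3) gives $\|X(k)-X'(k)\|\leq1/(4j)$ with probability at least $e^{-L}$. The Fej\'er kernel
\[
\mathcal K(v)=\sum_{|m|<j}\Big(1-\frac{|m|}j\Big)e^{2\pi\I mv}=\frac{\sin^2(\pi jv)}{j\sin^2(\pi v)}
\]
is non-negative, and is at least $j/2$ when $\|v\|\leq1/(4j)$. Therefore
\[
2\leq\E\,\mathcal K(X(k)-X'(k))\leq1+(j-1)\max_{1\leq m<j}a_m(k,\sigma).
\]
So each $k\in F\setminus U$ has an integer $1\leq m(k)<j$ with $a_{m(k)}(k,\sigma)\geq1/j$.

\emph{Step 5: lowering the noise.} Keep $S,R,U$ and $m(\cdot)$ fixed, and let $\sigma'=\sigma/\sqrt\nu$ for an integer $\nu$. The sum of $\nu$ independent copies of $(X,Y)$ at level $\sigma'$ has the law of $(X,Y)$ at level $\sigma$. Conditioning on all $\nu$ observation vectors, instead of their sum, can only increase the second moment of a conditional expectation. By independence,
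\[
a_m(k,\sigma)\leq a_m(k,\sigma')^\nu.
\]
From now on $Y$ and $X'$ refer to level $\sigma'$, and $\Theta=X-X'$. For $k\notin U$ we obtain
\[
\E\cos(2\pi m(k)\Theta(k))\geq j_1^{-1/\nu}.
\]
Since $(X',Y)$ has the law of $(X,Y)$, we also have $\E\|\partial\Theta(\omega)\|\leq2\sigma'$ for $\omega\in S$. Thus $m(k)\Theta(k)$ and $\partial\Theta(\omega)$ tend to zero in probability as $\nu\to\infty$, uniformly in $N$, $k\notin U$ and $\omega\in S$. We write $o_\nu(1)$ for quantities that tend to zero with this uniformity.

\emph{Step 6: the posterior entropy is small.} For $k\notin U$, let $\vartheta(k)$ be the multiple of $1/m(k)$ nearest to $\Theta(k)$. Put $\vartheta=0$ on $U$. Let $W=([\Theta(k)]_{Q_1})_{k\in U}$, where $Q_1=4qj^q$. By~\eqref{eq:bad},
\[
H(W)\leq|U|\log Q_1\leq C\kappa N.
\]
For $\omega\in S_0$, the value $\partial\vartheta(\omega)$ lies in a fixed subgroup of $\T$ of order at most $j^q$. The vector $W$ determines the contribution of $U$ to $\partial\Theta(\omega)$ to within $q/Q_1=1/(4j^q)$. By Step 5, with probability $1-o_\nu(1)$ it therefore locates $\partial\vartheta(\omega)$ to within less than half the spacing of the subgroup. Fano's inequality gives $H(\partial\vartheta(\omega)\mid W)=o_\nu(1)$.

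All values of $\vartheta$ are multiples of $1/M$, where $M=j_1!$. By (F2), the values of $\partial\vartheta$ on $S_0$ leave only $e^{o(N)}$ possibilities for $\vartheta$. Hence
\[
H(\vartheta)\leq(C\kappa+o_\nu(1)+o(1))N.
\]
For $k\notin U$, the difference $X(k)-X'(k)-\vartheta(k)$ tends to zero in probability as $\nu\to\infty$. As $X(k)$ is uniform, $[X(k)]_{Q_0}=[X'(k)+\vartheta(k)]_{Q_0}$ with probability $1-o_\nu(1)$. Data processing and Fano's inequality now give
\[
H([X]_{Q_0}\mid Y)\leq H([X]_{Q_0}\mid X')\leq H(\vartheta)+|U|\log Q_0+o_\nu(1)N.
\]
Take $\kappa$ with $(C+\log Q_0)\kappa\leq\rho/4$, and then fix a large $\nu$. For large $N$,
\begin{equation}\label{eq:small}
H([X]_{Q_0}\mid Y)\leq\rho N/2.
\end{equation}

\emph{Step 7: from random noise to all approximate solutions.} Let $P$ be a maximal set of $\delta$-solutions whose pairwise distances exceed $1/Q_0$. It suffices to show that $|P|\leq e^{\rho N}$. Classify each $\theta\in P$ by its set of exceptional samples, by the values of $\partial\theta$ on that set to accuracy $\delta$, and by its values on $R$ to accuracy $\delta$. There are at most $\exp(O(\delta\log(1/\delta))N+o(N))$ classes. Within a class, each observed linear form varies by at most $2\delta$.

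Let $\theta$ be uniform on a largest class $P'$ and independent of $X$. Let $Y^*$ be the observations of $X^*=X+\theta$ at level $\sigma'$. Since $X^*$ is uniform, \eqref{eq:small} applies to $(X^*,Y^*)$. Moreover, $X$ and $[X^*]_{Q_0}$ together determine $\theta$. Using (A4),
\[
\log|P'|=I(\theta;Y^*\mid X)+H(\theta\mid X,Y^*)\leq(|S|+|R|)\frac{2\delta^2}{\sigma'^2}+\frac{\rho N}2.
\]
As $\sigma'$ is fixed and $|S|=O(N)$, a sufficiently small $\delta$ gives $\log|P|\leq\rho N$.
\end{proof}

\subsubsection{Approximate solutions are close to symmetries}
Write $\|u\|_F^2=|F|^{-1}\sum_{k\in F}|u(k)|^2$. We first treat the complete set of equations $\Omega_F$.

\begin{lem}\label{lem:dense}
Let $0\leq\xi\leq0.05$. If $\E_{\omega\in\Omega_F}\cos(2\pi\partial\theta(\omega))\geq1-\xi$, then $\|e^{2\pi\I\theta}-g\|_F^2\leq C\xi+o(1)$ for some $g\in G$. Here $C$ depends only on $q$, and the $o(1)$ term is uniform in $\theta$.
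\end{lem}
\begin{proof}
Let $u=e^{2\pi\I\theta}$ on $F$ and $u=0$ elsewhere, and put $a=|F|/N\geq0.86$. The mean of $u(k_1)\cdots u(k_q)$ over $\Omega$ equals $\sum_\chi\tilde u(\chi)^q$. By~\eqref{eq:regular},
\begin{equation}\label{eq:fourier}
\operatorname{Re}\sum_\chi\tilde u(\chi)^q\geq a^q(1-\xi)-o(1).
\end{equation}
After multiplying $u$ by a character, we may assume that its largest coefficient is $\tilde u(1)=aw$, where $w$ is the mean of $u$ on $F$. Put $y=|w|^2\leq1$. By Parseval's identity, the left side of~\eqref{eq:fourier} is at most $(a|w|)^{q-2}a$. Thus $|w|\geq a(1-\xi)-o(1)\geq0.8$, and $y\geq0.64$.

The function $v=u-w1_F$ satisfies $\sum_\chi|\tilde v(\chi)|^2=a(1-y)$. Since $q>2$, (F1) gives $\sum_{\chi\neq1}|\tilde1_F(\chi)|^q=o(1)$. Hence $\sum_{\chi\neq1}|\tilde u(\chi)|^q\leq(a(1-y))^{q/2}+o(1)$, and~\eqref{eq:fourier} yields
\[
1-\xi-o(1)\leq\operatorname{Re}w^q+\Big(\frac{1-y}a\Big)^{q/2}\leq\operatorname{Re}w^q+0.8(1-y).
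\]
The last step uses $q\geq3$, $1-y\leq0.36$ and $a\geq0.86$. Since $\operatorname{Re}w^q\leq y$, we get $1-y\leq5\xi+o(1)$, and then $\operatorname{Re}w^q\geq1-5\xi-o(1)$. So $|w-\zeta|^2\leq C\xi+o(1)$ for some $q$-th root of unity $\zeta$. Finally, $\|u-\zeta\|_F^2=1-y+|w-\zeta|^2$.
\end{proof}

Let $c_q<c_0<c$ and $K=\lfloor cN\rfloor$. Construct $F$ from an initial segment of the samples whose length is Poisson$(c_0N)$. Let $S_F$ be the list of those among $\omega_1,\ldots,\omega_K$ that lie in $\Omega_F$.

\begin{prop}\label{prop:rigid}
For every $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that w.h.p.\ every $\delta(\varepsilon)$-solution $\theta$ of $S_F$ satisfies $\|e^{2\pi\I\theta}-g\|_F\leq\varepsilon$ for some $g\in G$.
\end{prop}
\begin{proof}
Put $\gamma=(c-c_0)\alpha(c_0)^q/3$ and $n=\lceil\gamma N\rceil$. The first $2n$ samples that follow the initial segment and lie in $\Omega_F$ are independent and uniform in $\Omega_F$. By~\eqref{eq:regular}, w.h.p.\ they all belong to $S_F$. Split them into lists $S_1,S_2$ of length $n$.

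For a small $\xi>0$, apply Proposition~\ref{prop:cover} with $\rho=\gamma\xi^2/4$ and $Q_0\geq2\pi q/\xi$. The centers of the resulting cover are independent of $S_2$. For each center $\theta_0$, the mean of $\cos(2\pi\partial\theta_0)$ over $S_2$ exceeds its mean over $\Omega_F$ by more than $\xi$ with probability at most $e^{-n\xi^2/2}$. W.h.p.\ this happens for no center.

If $\delta$ is small enough, a $\delta$-solution $\theta$ of $S_F$ lies in one of the balls, and the mean of $\cos(2\pi\partial\theta)$ over $S_2$ is at least $1-\xi$. Passing from $\theta$ to the center changes each cosine by at most $\xi$. So the mean of $\cos(2\pi\partial\theta)$ over $\Omega_F$ is at least $1-4\xi$, and Lemma~\ref{lem:dense} applies.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:linear}(ii)}
We may assume that $\varepsilon<1/q$. Choose $c_0\in(c_q,c)$ with $\alpha(c_0)>\alpha(c)-\varepsilon/2$, and put $\delta_1=\delta(\varepsilon)$. By (F1), distinct elements of $G$ are at distance at least $\min\{4/q,\sqrt2-o(1)\}>3\varepsilon$ in $\|\cdot\|_F$.

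\emph{Real-valued functions.} Suppose that $\ell\in\R^F$ satisfies $|\partial\ell(\omega)|\leq\eta$ for all but $\delta_1N$ samples in $S_F$. We claim that
\begin{equation}\label{eq:real}
|\ell(k)|\leq\eta/\delta_1\quad\text{for all but $\varepsilon^2N$ frequencies }k\in F.
\end{equation}
Let $\eta>0$ and $T=\delta_1/\eta$. For $0\leq t\leq T$, the function $t\ell\bmod1$ is a $\delta_1$-solution. So $e^{2\pi\I t\ell}$ is within $\varepsilon$ of $G$, and by continuity it stays within $\varepsilon$ of $1$. The average of $|e^{2\pi\I t\ell(k)}-1|^2$ over $t\in[0,T]$ is at least $1$ whenever $T|\ell(k)|>1$. This proves~\eqref{eq:real}. The case $\eta=0$ follows by letting $\eta\downarrow0$.

\emph{Part (b).} By (A6) and a union bound over at most $2^N$ sets, there is $\kappa>0$ such that w.h.p.\ every set of at most $\kappa N$ frequencies meets at most $\delta_1N/2$ samples. Put $\varepsilon'=\sqrt\kappa/q$ and $\delta=\min\{\delta(\varepsilon'),\delta_1/2,1/2\}$. For $\eta>\delta$ the conclusion is trivial with $C=1/\delta$, because $d\leq1$.

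Let $\eta\leq\delta$ and $u=\hx'/\hx$. The phase of $u$, divided by $2\pi$, is a $\delta$-solution of $S_F$. Hence $\|u/|u|-g\|_F\leq\varepsilon'$ for some $g\in G$. Write $u/g=e^{\ell+\I\phi}$, with $\ell$ real and $\phi\in(-\pi,\pi]$. If $|\phi(k)|\geq\pi/q$, then $|e^{\I\phi(k)}-1|\geq2/q$. So there are at most $\kappa N$ such frequencies in $F$. For a sample $\omega\in S_F$ that avoids them,
\[
\operatorname{Log}\frac{M_q(x')[\omega]}{M_q(x)[\omega]}=\partial\ell(\omega)+\I\,\partial\phi(\omega).
\]
Thus $|\partial\ell|\leq\eta$ and $|\partial\phi|\leq\eta$ on all but $\delta_1N$ samples of $S_F$. By~\eqref{eq:real}, $|\ell(k)|+|\phi(k)|\leq2\eta/\delta_1\leq\eta/\delta$ for all but $2\varepsilon^2N\leq\varepsilon N$ frequencies in $F$. This proves (b).

\emph{Part (a).} Consider the compact group of functions $e^{2\pi\I\theta}$ on $F$ with $\partial\theta=0$ on $S_F$. Let $\mathcal H$ consist of its elements within $\varepsilon$ of $1$. A product of two such elements is within $2\varepsilon$ of $1$ and within $\varepsilon$ of some $g\in G$, which forces $g=1$. So $\mathcal H$ is a closed subgroup, and the whole group is $G\mathcal H$.

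Let $F'$ be the set of $k\in F$ at which all elements of $\mathcal H$ equal $1$. For $k\in F\setminus F'$, the Haar average of $|v(k)-1|^2$ over $v\in\mathcal H$ is $2$. Hence $|F\setminus F'|\leq\varepsilon^2N/2$. If all the samples of $x$ and $x'$ agree, then $u/|u|=g$ on $F'$ for some $g\in G$. Moreover, $e^{\I t\log|u|}\in\mathcal H$ for all real $t$, by continuity, so $|u|=1$ on $F'$. The set $F'$ has size at least $(\alpha(c)-\varepsilon)N$ and satisfies both (a) and (b). \qed

\subsection{Proof of Theorem~\ref{thm:hitting}}
By pairwise independence of its entries, a sample avoids $r$ given frequencies with probability $1-qr/N+O(N^{-2})$. After $\lfloor\frac Nq(\log N+a)\rfloor$ samples, the $r$-th factorial moment of the number of missing frequencies therefore tends to $e^{-ra}$. This number is asymptotically Poisson, which gives the law of $\tau$. Before time $\tau$, the magnitude of a missing coefficient can be changed freely.

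It remains to prove~\eqref{eq:lipschitz}. For $U\subset\Z_N$, let $|\omega\cap U|$ count the entries of $\omega$ in $U$, with multiplicity, and put
\[
\vol(U)=\sum_{k\in U}\deg(k),\qquad\ov(U)=\sum_{i=1}^\tau(|\omega_i\cap U|-1)_+.
\]

\begin{lem}\label{lem:expansion}
There is $\gamma>0$, depending only on $q$, such that w.h.p.\ $\ov(U)\leq\vol(U)/(2q+2)$ for all $U$ with $|U|\leq\gamma N$.
\end{lem}
\begin{proof}
Let $K_\pm=\lfloor(1\pm0.01)(N\log N)/q\rfloor$, so that w.h.p.\ $K_-\leq\tau\leq K_+$. Call a frequency \emph{rare} if it lies in fewer than $0.01\log N$ of the first $K_-$ samples. By (A6), a given frequency is rare with probability at most $N^{-0.9}$. Applying (A6) to the samples that contain either of two given frequencies, both are rare with probability at most $N^{-1.8}$. These bounds persist after conditioning on two samples. We claim that w.h.p.\ the first $K_+$ samples have three properties.

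First, no sample has two rare entries. Separating the cases of distinct and equal entries, the expected number of violations is $O(K_+(N^{-1.8}+N^{-1.9}))=o(1)$.

Second, no non-rare frequency lies in two samples that both have a rare entry. Two samples share a frequency with probability $O(1/N)$, and share two with probability $O(1/N^2)$. So the expected number of violations is $O(K_+^2(N^{-2.8}+N^{-2.9}))=o(1)$.

Third, given $\kappa>0$, there is $\gamma>0$ such that for every set of $r\leq\gamma N$ frequencies, at most $\kappa r\log N$ samples have two or more entries in the set. The expected number of such samples is at most $qr^2(\log N)/N$. By (A6), a given set fails with probability at most $(eq\gamma/\kappa)^{\kappa r\log N}$. This is at most $N^{-2r}$ for small $\gamma$, and a union bound applies.

Let $U'$ consist of the non-rare elements of $U$. A sample that contributes to $\ov(U)$ either has two entries in $U'$, or has one entry in $U'$ and one rare entry. Therefore $\ov(U)\leq(q\kappa\log N+1)|U'|$. On the other hand, $\vol(U)\geq0.01|U'|\log N$. A small $\kappa$ completes the proof.
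\end{proof}

Choose an integer $c>c_q$ and $\varepsilon>0$ with $\alpha(c)-2\varepsilon\geq1-\gamma$, and take $\delta,C$ from Theorem~\ref{thm:linear}(ii). Divide the first $K_-$ samples into $m=\lfloor K_-/(cN)\rfloor$ batches of size $cN$, ignoring the remainder. By Markov's inequality, w.h.p.\ at least half of the batches satisfy the conclusion of that theorem. Also, w.h.p.\ $K_-\leq\tau\leq2mcN$.

Given $x$ and $x'$, let $d_i=d(M_q(x)[\omega_i],M_q(x')[\omega_i])$ and $\mathcal E=\sum_{i\leq\tau}d_i^2$. One of the good batches contributes at most $2\mathcal E/m$ to $\mathcal E$. In that batch, at most $\delta N$ samples have $d_i^2>\eta^2:=2\mathcal E/(m\delta N)$. Hence, for some $g\in G$, the squared errors
\[
w_k=d(g[k]\hx[k],\hx'[k])^2
\]
exceed $t_0=C^2\eta^2$ for at most $\gamma N$ frequencies. Note that $\tau t_0\leq4cC^2\mathcal E/\delta$.

For a sample $\omega_i$, order the values of $w$ at its entries as $w_{(1)}\geq\cdots\geq w_{(q)}$. The metric $d$ is invariant under multiplication, so $\sqrt{w_{(1)}}\leq d_i+\sum_{j\geq2}\sqrt{w_{(j)}}$. By the Cauchy--Schwarz inequality,
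\[
\sum_{j=1}^qw_{(j)}\leq qd_i^2+(q+1)\sum_{j=2}^qw_{(j)}.
\]
Put $U_t=\{k:w_k>t\}$ and $\mathcal W=\sum_k\deg(k)w_k=\int_0^\infty\vol(U_t)\,dt$. Sum the last inequality over $i\leq\tau$. We use $\ov(U_t)\leq q\tau$ for $t<t_0$, and Lemma~\ref{lem:expansion} for $t\geq t_0$, to obtain
\[
\mathcal W\leq q\mathcal E+(q+1)\int_0^\infty\ov(U_t)\,dt\leq q\mathcal E+q(q+1)\tau t_0+\frac{\mathcal W}2.
\]
Since $c,\delta,C$ depend only on $q$, this proves~\eqref{eq:lipschitz}. \qed

\subsection{Example}\label{sec:example}
Uniqueness alone does not imply the stability in these theorems. Take $q=3$ and the $2N$ indices
\[
(0,k,-k),\qquad(1,k,-k-1),\qquad k\in\Z_N.
\]
This is the complex version of the recursive selection in~\cite[Section~3.3]{BEK}. Suppose that non-vanishing $x$ and $x'$ agree at these indices, and put $u=\hx'/\hx$. Then $u(0)^3=1$, so we may normalize $u(0)=1$. The first family gives $u(-k)=1/u(k)$, and the second gives $u(k+1)=u(1)u(k)$. Thus $u\in G$.

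Now take $u(k)=\exp(\sin(2\pi k/N))$. The first family of samples is unchanged, and each sample in the second has error at most $4\pi/N$. Yet the $k$-th coefficient has error at least $|\sin(2\pi k/N)|$, whatever symmetry is applied. Errors of order $1/N$ in the data thus cause errors of order one at most frequencies. In contrast, $2N$ random entries determine $99.7\%$ of the coefficients with bounded amplification of noise.

\section{Computational considerations}\label{sec:computation}
With exact data, \eqref{eq:model} is a system of binomial equations. The Smith normal form of its exponent matrix can be computed in polynomial time~\cite{KB}. It yields a solution after polynomially many exact multiplications, divisions and root extractions.

With outliers, there is evidence that decoding is hard. In the \emph{noisy $q$-XOR problem}, a vector $v\in\{\pm1\}^n$ is hidden. Each observation is a uniform tuple $(i_1,\ldots,i_q)\in[n]^q$ together with the sign $v_{i_1}\cdots v_{i_q}$, flipped with a fixed small probability. A standard assumption is that no polynomial-time algorithm recovers $v$, even approximately, from $n^{q/2-\varepsilon}$ observations~\cite{Ale,FPV}.

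\begin{prop}\label{prop:hard}
Fix $\delta\in(0,1)$ and a polynomially bounded $K=K(N)\geq N$. Suppose that a polynomial-time algorithm has the following guarantee whenever $\hx\in\{\pm1\}^N$ and at most $\delta K$ of the samples~\eqref{eq:model} are altered: w.h.p.\ its output $x'$ satisfies $d(g[k]\hx[k],\hx'[k])<1$ for some $g\in G$ and at least $0.85N$ frequencies.

Put $N=\lceil n^{q/(q-1)}\log n\rceil$. Then, from $K(N)$ noisy $q$-XOR observations with flip probability $\delta/2$, one can compute in polynomial time a list of $qN$ vectors, one of which w.h.p.\ agrees with $v$ in at least $2n/3$ coordinates.
\end{prop}
\begin{proof}
Choose a uniformly random map $f:\Z_N\to[n]$, and apply it entrywise to samples. Let $\omega,\omega'$ be independent samples, each conditioned to have distinct entries. They share exactly $j\geq1$ frequencies with probability $O(N^{-\min\{j,q-1\}})$. When they share $j\geq0$ frequencies, $f(\omega)=f(\omega')$ with probability at most $n^{j-q}$. Hence
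\[
n^q\,\PP\{f(\omega)=f(\omega')\}\leq1+O(n/N)+O(n^q/N^{q-1})=1+o(1).
\]
The left side, minus one, is the expected $\chi^2$-divergence of the law of $f(\omega)$ given $f$ from the uniform law on $[n]^q$. So w.h.p.\ these two laws are at total variation distance $o(1)$, also without the conditioning.

Use a maximal coupling, computed by enumerating $\Omega$, to turn each observed tuple $(i_1,\ldots,i_q)$ into a uniform $\omega\in\Omega$ with $f(\omega)=(i_1,\ldots,i_q)$ with probability $1-o(1)$. Attach the observed sign to $\omega$. This produces $K$ samples of the signal with $\hx[k]=v_{f(k)}$, of which w.h.p.\ at most $\delta K$ are wrong.

Run the algorithm. For each $g\in G$, estimate $v_i$ by the majority sign of $\operatorname{Re}(\hx'[k]/g[k])$ over $k\in f^{-1}(i)$. W.h.p.\ all these fibers have size $(1+o(1))N/n$. For the correct $g$, at most $(0.3+o(1))n$ of the majorities are wrong.
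\end{proof}

Under the assumption above, efficient decoding with outliers is therefore impossible for $K\leq N^{(q-1)/2-\varepsilon}$. For $q\geq4$, this range contains both of our thresholds.

\section{Future studies}\label{sec:future}
We have located the thresholds for partial and for complete recovery from random entries of a high-order spectrum, and shown that dimension-free stability begins at the same thresholds. Several questions remain. The constants obtained from Proposition~\ref{prop:cover} are very poor, and we do not know the true noise sensitivity as $c\downarrow c_q$. Our theorems treat complex signals, as does the conjecture in~\cite{BEK}. If the signal is known to be real, the number of unknowns is halved, and we expect the thresholds to be halved as well. The bispectrum of the rotation group, which arises in molecular imaging, will need new ideas, because its entries are not monomials.

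Finally, Proposition~\ref{prop:hard} gives no evidence of hardness for the bispectrum. By analogy with noisy $q$-XOR, we propose the following.

\begin{conj}[Efficient decoding with outliers]
For every $q\geq3$ and every sufficiently small $\delta>0$, the guarantee in Proposition~\ref{prop:hard} can be achieved in polynomial time from $N^{q/2+o(1)}$ random samples, and cannot be achieved from $N^{q/2-\varepsilon}$ samples for any $\varepsilon>0$.
\end{conj}

\begin{thebibliography}{99}\small
\bibitem{ASS} M. Aizenman, R. Sims, and S. Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Phys. Rev. B}, 68, 2003.
\bibitem{Ale} M. Alekhnovich. More on average case vs approximation complexity. In \emph{FOCS}, 2003.
\bibitem{ACGM} P. Ayre, A. Coja-Oghlan, P. Gao, and N. M\"uller. The satisfiability threshold for random linear equations. \emph{Combinatorica}, 40, 2020.
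\bibitem{BCHKS} M. Bellare, D. Coppersmith, J. H{\aa}stad, M. Kiwi, and M. Sudan. Linearity testing in characteristic two. \emph{IEEE Trans. Inform. Theory}, 42, 1996.
\bibitem{BBMZS} T. Bendory, N. Boumal, C. Ma, Z. Zhao, and A. Singer. Bispectrum inversion with application to multireference alignment. \emph{IEEE Trans. Signal Process.}, 66, 2018.
\bibitem{BEK} T. Bendory, D. Edidin, and S. Kreymer. Signal recovery from a few linear measurements of its high-order spectra. arXiv:2103.01551, 2021.
\bibitem{BLR} M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.}, 47, 1993.
\bibitem{BGMV} P. Breiding, F. Gesmundo, M. Micha{\l}ek, and N. Vannieuwenhoven. Algebraic compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 65, 2023.
\bibitem{CEGHR} A. Coja-Oghlan, A. Erg\"ur, P. Gao, S. Hetterich, and M. Rolvien. The rank of sparse random matrices. In \emph{SODA}, 2020.
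\bibitem{CG} D. Conlon and W. T. Gowers. Freiman homomorphisms on sparse random sets. arXiv:1603.01734, 2016.
\bibitem{CT} T. Cover and J. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem{DFZ} Z. Dou, Z. Fan, and H. Zhou. Rates of estimation for high-dimensional multi-reference alignment. arXiv:2205.01847, 2022.
\bibitem{DM} O. Dubois and J. Mandler. The 3-XORSAT threshold. In \emph{FOCS}, 2002.
\bibitem{FPV} V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{SIAM J. Comput.}, 47, 2018.
\bibitem{GGU} F. Gesmundo, A. Grosdos, and A. Uschmajew. Identifiability through special linear measurements. arXiv:2505.24328, 2025.
\bibitem{GS} O. Goldreich and M. Sudan. Locally testable codes and PCPs of almost-linear length. \emph{J. ACM}, 53, 2006.
\bibitem{HKP} C. Hoffman, M. Kahle, and E. Paquette. Spectral gaps of random graphs and applications. \emph{Int. Math. Res. Not.}, 2021.
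\bibitem{HKMSW} J. Hoskins, Y. Khoo, O. Mickelin, A. Singer, and Y. Wang. Subspace method of moments for ab initio 3-D single-particle cryo-EM reconstruction. arXiv:2410.06889, 2024.
\bibitem{Kam} Z. Kam. The reconstruction of structure from electron micrographs of randomly oriented particles. \emph{J. Theoret. Biol.}, 82, 1980.
\bibitem{KB} R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. \emph{SIAM J. Comput.}, 8, 1979.
\bibitem{LaP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LP} N. Linial and Y. Peled. On the phase transition in random simplicial complexes. \emph{Ann. of Math.}, 184, 2016.
\bibitem{LuP} T. {\L}uczak and Y. Peled. Integral homology of random simplicial complexes. \emph{Discrete Comput. Geom.}, 59, 2018.
\bibitem{MMSHM} S. Mataigne, J. Mathe, S. Sanborn, C. Hillar, and N. Miolane. The selective $G$-bispectrum and its inversion: applications to $G$-invariant networks. In \emph{NeurIPS}, 2024.
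\bibitem{Mon} A. Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommun.}, 19, 2008.
\bibitem{New} A. Newman. Abelian groups from random hypergraphs. arXiv:2111.10641, 2021.
\bibitem{PWBRS} A. Perry, J. Weed, A. Bandeira, P. Rigollet, and A. Singer. The sample complexity of multireference alignment. \emph{SIAM J. Math. Data Sci.}, 1, 2019.
\bibitem{PS} B. Pittel and G. Sorkin. The satisfiability threshold for $k$-XORSAT. \emph{Combin. Probab. Comput.}, 25, 2016.
\bibitem{SG} B. Sadler and G. Giannakis. Shift- and rotation-invariant object reconstruction using the bispectrum. \emph{J. Opt. Soc. Amer. A}, 9, 1992.
\end{thebibliography}

\appendix
\section{Required facts from information theory and probability}\label{sec:appendix}
We write $H$ for Shannon entropy, $I$ for mutual information, and $h$ for differential entropy, taken on a torus with respect to the uniform probability measure. The chain rule, the data processing inequality and the fact that conditioning reduces entropy are used freely. See~\cite{CT} for background on (A1)--(A4), and~\cite{LaP} for Poisson processes.

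\begin{enumerate}
\item[(A1)] \emph{Fano's inequality.} If $U$ takes at most $m$ values and equals a function of $V$ with probability $1-p$, then
\[
H(U\mid V)\leq-p\log p-(1-p)\log(1-p)+p\log m.
\]

\item[(A2)] A real variable with second moment at most $v^2$ has differential entropy at most $\log v+\frac12\log(2\pi e)$, and so does its reduction modulo $1$. An integer variable with bounded second moment has bounded entropy. For a standard Gaussian $Z$ and $\sigma\leq1$, the density of $\sigma Z\bmod1$ is at most $2/\sigma$, so its entropy is at least $\log(\sigma/2)$.

\item[(A3)] Two conditionally independent copies of a discrete variable $U$ given $V$ agree with probability at least $e^{-H(U\mid V)}$. This follows from two applications of Jensen's inequality.

\item[(A4)] The mutual information across a channel is at most the largest Kullback--Leibler divergence between two of its output laws. For $a,b\in\T$, the divergence between $a+\sigma Z$ and $b+\sigma Z$, both taken modulo $1$, is at most $\|a-b\|^2/(2\sigma^2)$.

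\item[(A5)] For a function $f$ of independent Bernoulli$(s)$ variables $b_k$,
\[
\frac{d}{ds}\E f=\sum_k\big(\E[f\mid b_k=1]-\E[f\mid b_k=0]\big).
\]
Let $\Pi$ be a multiset consisting of a Poisson$(\mu)$ number of uniform samples, and let $\omega'$ be one more independent sample. For functions $f$ of polynomial growth in $|\Pi|$,
\[
\E\sum_{\omega\in\Pi}f(\omega,\Pi)=\mu\,\E f(\omega',\Pi+\omega'),\qquad
\frac d{d\mu}\E f(\Pi)=\frac1\mu\E\sum_{\omega\in\Pi}\big(f(\Pi)-f(\Pi-\omega)\big).
\]

\item[(A6)] Let $V$ be binomial with mean $\mu$. The quantity $e^{-\mu}(e\mu/a)^a$ bounds $\PP\{V\geq a\}$ for $a\geq\mu$, and bounds $\PP\{V\leq a\}$ for $0<a\leq\mu$. The Azuma--Hoeffding inequality states that a sum of $n$ variables with values in an interval of length $b$ exceeds the sum of their successive conditional means by $t$ with probability at most $\exp(-2t^2/(nb^2))$. The same bound holds for the lower tail.

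\item[(A7)] Let $a_1,\ldots,a_r$ each be uniform on $\Z_N$, with arbitrary dependence. Any event of probability at least $\xi$ contains at least $\xi N/r^2$ outcomes whose sets $\{a_1,\ldots,a_r\}$ are pairwise disjoint. Indeed, the union of a maximal family of $m$ such sets has at most $rm$ elements and meets every outcome in the event. Hence $\xi\leq r^2m/N$.
\end{enumerate}

\end{document}
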